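# Learning a Concept that Flees from the Student: An Entropy Balance Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "worst-case" drift model of Biehl and Schwarze, a teacher perceptron turns directly away from the student after every example. The stationary error of the best modulated Hebbian rule is known. We ask what an arbitrary student can achieve if it knows the drift amplitude and the noise level. Inputs are Gaussian, the initial teacher is uniform, and the limit of large dimension precedes that of long times. Balancing the information in a label against the entropy produced by the flight defines an error $e_*<1/2$. We prove that $e_*$ is the optimal average error among students whose error never exceeds $1-e_*$. It is approached by replaying recent examples, at a cost per example linear in the dimension. For slow drift it is smaller than the Hebbian optimum by a factor $\sqrt2$. The restriction on the student cannot be dropped: one that is occasionally almost completely wrong can herd the teacher, and its average error tends to zero although it never reads a label.

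## I. Introduction

Computational learning theory gives the order of magnitude of the error with which a moving concept can be followed. For a class of VC dimension $d$, noiseless labels and drift $\Delta$ per example, the answer is $\sqrt{d\Delta}$ [1]. Efficient algorithms for drifting halfspaces are given in [2,3]. Statistical mechanics makes stronger assumptions and obtains the constants. For example, a fixed perceptron in dimension $N$ is learned from $\alpha N$ examples with optimal error $\simeq0.44/\alpha$ [4,5], while the best online Hebbian rule gives $\simeq0.88/\alpha$ [6].

Biehl and Schwarze [7] brought drift into this framework. One of their teachers takes, after each example, the step of given length that most reduces its overlap with the student. Vicente, Kinouchi and Caticha [8] optimized over modulated Hebbian rules against this teacher. For small drift amplitude $D$ and no noise they found the stationary error $0.63\,D^{1/4}$, which is the best result for this model known to us. Their students use each example once, as seems natural when the concept keeps changing.

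The fleeing teacher, however, has two special features. Its motion is deterministic, so old examples remain exact evidence about its present state. Its motion is also driven by the student, who therefore has some control over it. The question of this paper is how well it can be tracked by a student that exploits these facts.

We take Gaussian inputs and a uniform initial teacher, and the student knows $D$ and the noise level. Let $I(\theta)$ be the information in one label when the teacher is known to lie at angle $\theta$ from a given vector. Define $e_*=\theta_*/\pi$ by

$$I(\theta_*)=\sqrt{2D}\,\cot\theta_* ,\qquad 0<\theta_*<\pi/2. \tag{1}$$

With $N\to\infty$ taken before the long time limit, we prove three results.

1. A student whose error stays below $1-e_*$ cannot have average error less than $e_*$, whatever its memory and computing power.
2. An efficient student of this kind comes arbitrarily close to $e_*$. For small $D$ and no noise, $e_*\simeq0.45\,D^{1/4}$.
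3. Without the restriction the optimal average error is zero. If the teacher stops running from very bad students, $e_*$ is the optimum over all students.

Several of the ideas used are borrowed. That information must offset expansion is the principle of the data-rate theorems of control theory [9]. The closest versions are those of Li et al. [10], for linear systems with a prescribed nonlinear sensor, where sufficiency requires regularity assumptions on the posterior. In our problem both rates depend on the error, and both are computed. The algorithm is a form of generalized approximate message passing [11], analyzed by Gaussian conditioning [12]. It reaches the information limit for the same reason as exponential power allocation in sparse regression codes [13], with the exponential profile supplied here by the teacher's flight. Section II C adapts the pinning argument of [14]. Steering the data through the deployed predictor is the subject of performative prediction [15].

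Section II derives the lower bound. Section III constructs the replay student and compares it with the variational one. Herding is treated in Section IV, and Section V contains concluding remarks.

## II. The entropy balance approach

### A. Preliminary definitions

Fix $D>0$ and $0\le\chi<1$. Teacher and student are unit vectors $B^\mu,J^\mu\in\mathbb R^N$, with $B^0$ uniform. At step $\mu$ the student shows $J^\mu$ and receives

$$S^\mu\sim\mathcal N(0,\mathrm{Id}_N),\qquad \sigma^\mu=\epsilon^\mu\,\mathrm{sign}(B^\mu\cdot S^\mu).$$

The inputs and the signs $\epsilon^\mu$ are independent, and $\epsilon^\mu=-1$ with probability $\chi/2$. This is the noise convention of the modulation functions in [8]. Inputs uniform on a sphere give an equivalent problem, since the student can resample their lengths.

A *student* is any rule for which $J^\mu$ is measurable with respect to $\mathcal F_\mu$, the $\sigma$-field of the earlier examples and of its private randomness. If $\theta^\mu$ is the angle between $J^\mu$ and $B^\mu$, the generalization error and its average are

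$$e_G^\mu=\frac{\theta^\mu}{\pi},\qquad \bar e_T=\frac1T\sum_{\mu<T}\mathbb E\,e_G^\mu .$$

The teacher minimizes $B^{\mu+1}\cdot J^\mu$ subject to $B^{\mu+1}\cdot B^\mu=1-D/N^2=:\cos\eta$. Thus $B^{\mu+1}=F_{J^\mu}(B^\mu)$, where, for $B$ at angle $\theta$ from $J$,

$$F_J(B)=\frac{\sin(\theta+\eta)\,B-\sin\eta\;J}{\sin\theta}. \tag{2}$$

In polar coordinates around $J$ this is $\theta\mapsto\theta+\eta$. At $B=\pm J$ any fixed measurable choice of direction is allowed. The speed of the teacher is $v=\lim N\eta=\sqrt{2D}$.

### B. The information in one label

Let $x$ be a standard Gaussian with density $\varphi$ and distribution function $\Phi$. Let $h$ be the binary entropy in nats. Put

$$p(u)=\frac\chi2+(1-\chi)\Phi(u),\qquad I(\theta)=\mathbb E\,h\big(p(x\cot\theta)\big)-h(\chi/2),$$

with $I(0)=I(\pi)=0$. Write $L=\ln\frac p{1-p}$. Differentiate, use $\varphi(x)\varphi(x\cot\theta)=\varphi(x/\sin\theta)/\sqrt{2\pi}$, rescale $x$, and integrate by parts. This gives

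$$I'(\theta)=\frac{1-\chi}{\sqrt{2\pi}}\,\mathbb E[xL(x\cos\theta)]=K(\theta)\cos\theta,\qquad K(\theta)=\frac{1-\chi}{\sqrt{2\pi}}\,\mathbb E\,L'(x\cos\theta). \tag{3}$$

The function $L'$ is positive and grows at most linearly, so $K$ is positive and continuous. The middle expression for $I'$ decreases with $\theta$. Hence $I$ is concave on $[0,\pi]$, increasing on $[0,\pi/2]$, and Lipschitz with constant $c=K(0)$. In particular, (1) has exactly one solution.

Next let $z$ be a standard Gaussian field, written as the sum of independent centered Gaussians $\omega$ and $z-\omega$, the latter of variance $V\in(0,1]$. Let $\sigma$ be the noisy sign of $z$, and define

$$g_V(\sigma,\omega)=\partial_\omega\ln p(\sigma\omega/\sqrt V),\qquad R(V)=\mathbb E\,g_V^2 .$$

Since $(\ln p)''$ is bounded, $g_V$ is Lipschitz in $\omega$, uniformly for $V$ bounded away from zero. We have $\mathbb E[g_V^2|\omega]=V^{-1}(p'L')(\omega/\sqrt V)$. The rescaling used in (3) then gives $R(\sin^2\theta)=K(\theta)/\sin\theta$, and so

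$$I(\theta)=\frac12\int_0^{\sin^2\theta}R(u)\,du,\qquad 0\le\theta\le\pi/2. \tag{4}$$

The score $g_V$ satisfies $\mathbb E[g_V|\omega]=0$ and $\mathbb E[z-\omega|\sigma,\omega]=Vg_V$. Let $y$ be centered and jointly Gaussian with $(z,\omega)$, the label noise being independent of all three. Regressing $y$ on $z-\omega$ gives

$$\mathbb E[y\,g_V]=R(V)\,\mathbb E[y(z-\omega)]. \tag{5}$$

Suppose finally that $\omega'$, $\omega-\omega'$ and $z-\omega$ are independent, and that $z-\omega'$ has variance $V'\ge V$. Write $g'=g_{V'}(\sigma,\omega')$. Conditioning first on $(\sigma,\omega,\omega')$ and then on $(\sigma,z,\omega')$, we find

$$\mathbb E[g_Vg']=\frac{\mathbb E[(z-\omega)g']}V=\frac{\mathbb E[(z-\omega')g']}{V'}=R(V'). \tag{6}$$

Thus $R(V)-R(V')=\mathbb E(g_V-g')^2$, and $R$ is nonincreasing.

### C. The information gained by an arbitrary student

The information that label $\mu$ gives about the teacher is

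$$i_\mu=H(\sigma^\mu|S^\mu,\mathcal F_\mu)-h(\chi/2),$$

where $H$ is conditional entropy. To compare it with $I(\theta^\mu)$, we first show that the student almost knows its own error most of the time.

Let $m_\mu$ and $\Sigma_\mu$ be the mean and covariance of $B^\mu$ given $\mathcal F_\mu$, and let $m_\mu^+=\mathbb E[B^\mu|\mathcal F_{\mu+1}]$. Put $c_1=(1-\chi)\sqrt{2/\pi}$. Since $\mathbb E[\sigma^\mu S^\mu|B^\mu,\mathcal F_\mu]=c_1B^\mu$,

$$\mathbb E\big[(m_\mu^+-m_\mu)(\sigma^\mu S^\mu)^{\mathsf T}\,\big|\,\mathcal F_\mu\big]=c_1\Sigma_\mu .$$

The coordinates of $\sigma^\mu S^\mu$ are orthonormal random variables given $\mathcal F_\mu$. Bessel's inequality therefore yields, in Frobenius norm,

$$c_1^2\,\mathbb E\|\Sigma_\mu\|_F^2\le\mathbb E|m_\mu^+-m_\mu|^2=\mathbb E|m_\mu^+|^2-\mathbb E|m_\mu|^2 .$$

The teacher moves by at most $\eta$, so $|m_\mu^+|^2\le|m_{\mu+1}|^2+2\eta$. Summing over $\mu$,

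$$\frac1T\sum_{\mu<T}\mathbb E\|\Sigma_\mu\|_F^2\le c_1^{-2}\Big(\frac1T+2\eta\Big). \tag{7}$$

Set $\hat\theta^\mu=\arccos(J^\mu\cdot m_\mu)$ and $d_\mu=\mathbb E|\theta^\mu-\hat\theta^\mu|/\pi$. On $[0,\pi]$ one has $|a-b|\le\pi|\cos a-\cos b|^{1/2}$. With Jensen's inequality this gives

$$d_\mu\le\big(\mathbb E\,J^\mu\cdot\Sigma_\mu J^\mu\big)^{1/4}\le\big(\mathbb E\|\Sigma_\mu\|_F^2\big)^{1/8}.$$

By (7), the time average of $d_\mu$ tends to zero as $N,T\to\infty$.

Now write $\sigma^\mu=\epsilon^\mu\mathrm{sign}(x\cos\theta^\mu+x'\sin\theta^\mu)$ with $x=J^\mu\cdot S^\mu$. The pair $(x,x')$ is standard Gaussian and independent of $(\mathcal F_\mu,B^\mu)$. Replacing $\theta^\mu$ by $\hat\theta^\mu$ defines a sign $\hat\sigma$ that differs from $\sigma^\mu$ with probability $d_\mu$. Hence

$$H(\sigma^\mu|S^\mu,\mathcal F_\mu)\le H(\sigma^\mu|x,\mathcal F_\mu)\le H(\hat\sigma|x,\mathcal F_\mu)+h(d_\mu).$$

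Here $H(\hat\sigma|x,\mathcal F_\mu)=\mathbb E I(\hat\theta^\mu)+h(\chi/2)$, so $i_\mu\le\mathbb EI(\theta^\mu)+\pi c\,d_\mu+h(d_\mu)$. Since $I$ and $h$ are concave,

$$\frac1T\sum_{\mu<T}i_\mu\le I(\pi\bar e_T)+o(1), \tag{8}$$

uniformly over students as $N,T\to\infty$.

### D. The entropy produced by the flight

Given $\mathcal F_T$, the maps $\Psi_\mu=F_{J^{\mu-1}}\circ\dots\circ F_{J^0}$, $\mu\le T$, are known, and $B^\mu=\Psi_\mu(B^0)$. The posterior density of $B^0$ with respect to the uniform probability measure is

$$\varrho(b)=\prod_{\mu<T}\frac{P(\sigma^\mu\,|\,S^\mu\cdot\Psi_\mu(b))}{P(\sigma^\mu\,|\,S^\mu,\mathcal F_\mu)},\qquad\text{so that}\qquad \mathbb E\ln\varrho(B^0)=\sum_{\mu<T}i_\mu .$$

On the region $0<\theta<\pi-\eta$ the map $F_J$ is injective, with Jacobian

$$\Big(\frac{\sin(\theta+\eta)}{\sin\theta}\Big)^{N-2}=\exp\Big[(N-2)\int_\theta^{\theta+\eta}\cot u\,du\Big]. \tag{9}$$

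Each step thus produces entropy close to $v\cot\theta$.

Take $N$ so large that $\eta<\theta_*$. Let $\Gamma$ be the set of $b$ for which the angle between $\Psi_\mu(b)$ and $J^\mu$ lies in $(0,\pi-\theta_*]$ for all $\mu<T$. Then $\Psi_T$ is injective on $\Gamma$, so its Jacobian $\mathcal J$ satisfies $\int_\Gamma\mathcal J\,db\le1$.

Let $\mathcal G$ be the event $\max_{\mu<T}\theta^\mu\le\pi-\theta_*$. It agrees almost surely with $\{B^0\in\Gamma\}$. Indeed, by injectivity, only finitely many $b$ reach angle zero before exceeding $\pi-\theta_*$. Evaluating at $B^0$, we obtain

$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal J/\varrho]\le1,\qquad \mathbb E[1/\varrho]\le1 .$$

Using $\ln y\le y$ in each,

$$\mathbb E[\mathbf 1_{\mathcal G}\ln\mathcal J]\le1+\mathbb E[\mathbf 1_{\mathcal G}\ln\varrho]\le2+\sum_{\mu<T}i_\mu . \tag{10}$$

Let $t(u)=\cot\theta_*-(u-\theta_*)/\sin^2\theta_*$ be the tangent to $\cot$ at $\theta_*$. The difference $\cot u-t(u)$ decreases to zero on $(0,\theta_*]$ and increases strictly on $[\theta_*,\pi-\theta_*]$. For large $N$ it is therefore nonnegative on $(0,\pi-\theta_*+\eta]$. By (9), on $\mathcal G$ we have

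$$\ln\mathcal J\ge(N-2)\,\eta\sum_{\mu<T} t(\theta^\mu+\eta).$$

As $t$ is affine and bounded, (8) and (10) give

$$v\,t(\pi\bar e_T)\le I(\pi\bar e_T)+C\,\mathbb P(\mathcal G^c)+o(1).$$

By concavity and (1),

$$I(u)-v\,t(u)\le\big(I'(\theta_*)+v/\sin^2\theta_*\big)(u-\theta_*),$$

and the slope on the right is positive. We have proved the following.

**Theorem 1.** *In the model of Section II A there is a constant $C=C(D,\chi)$ such that every student satisfies*

$$\bar e_T\ \ge\ e_*-C\;\mathbb P\Big(\max_{\mu<T}e_G^\mu>1-e_*\Big)-o(1).$$

*The last term tends to zero as $N,T\to\infty$ at any relative rate, uniformly over students.*

Call a sequence of students, one for each $N$, *admissible* if this probability tends to zero for $T=\lfloor\alpha N\rfloor$ and every fixed $\alpha$. Since $1-e_*>1/2$, this includes all students that are asymptotically never worse than chance.

## III. Learning with replay

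Once the angles are known, (2) makes the present teacher a known affine function of $B^0$. The student can then treat every example as evidence about the fixed vector $B^0$, and weigh it again as its estimate improves.

Fix a target angle $\theta\in(0,\pi/2)$ and a memory length $w>0$. Put $V=\sin^2\theta$, $\kappa=v\cot\theta$ and

$$I_w(\theta)=\frac12\int_0^VR\big(\max(u,Ve^{-2\kappa w})\big)\,du. \tag{11}$$

By (4), $I_w(\theta)$ increases to $I(\theta)$ as $w\to\infty$. In Sections III A–C we assume $I_w(\theta)>\kappa$, which implies $\theta>\theta_*$.

### A. The algorithm

Choose integers $\ell$ and $k_0$, with $\tau=w/\ell$ satisfying $\theta+v\tau<\pi/2$. Divide the examples into blocks $k=0,1,\dots$ of size $n=\lfloor\tau N\rfloor$. Give example $\mu$ the time $\alpha_\mu=\mu\tau/n$, so that block $k$ occupies $[k\tau,(k+1)\tau)$.

During block $k$ the student shows a fixed vector $J_k$. Its intended initial angle with the teacher is $\vartheta_k=\pi/2$ for $k<k_0$, and $\vartheta_k=\theta$ afterwards. Starting from $A(0)=1$ and $M(0)=0$, define for $0\le s\le\tau$

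$$A(k\tau+s)=\frac{\sin(\vartheta_k+vs)}{\sin\vartheta_k}A(k\tau),\qquad M(k\tau+s)=\frac{\sin(\vartheta_k+vs)M(k\tau)+\sin(vs)J_k}{\sin\vartheta_k}. \tag{12}$$

The teacher at time $\alpha$ will be close to $A(\alpha)B^0-M(\alpha)$.

Block $j$ is used in rounds $j,\dots,j+\ell-1$. For $\alpha$ in block $j\le k$, let $k_\alpha=\min(k,j+\ell-1)$ be its latest use up to round $k$. Starting from $U_0=1$ and $\Lambda_{-1}=0$, define the deterministic quantities

$$V_k(\alpha)=A(\alpha)^2U_k,\qquad r_k(\alpha)=A(\alpha)^2R(V_k(\alpha)),$$

$$\Lambda_k=\int_0^{(k+1)\tau}r_{k_\alpha}(\alpha)\,d\alpha,\qquad U_{k+1}=\frac1{1+\Lambda_k}. \tag{13}$$

We abbreviate $A(\alpha_\mu)$, $M(\alpha_\mu)$ and $k_{\alpha_\mu}$ by $A_\mu$, $M_\mu$ and $k_\mu$.

The student keeps an estimate $\hat B_k$ of $B^0$ and weights $W_k^\mu$, with $\hat B_0=0$ and $W_{-1}=0$. Round $k$ has three steps.

**Show.** Draw an independent uniform unit vector $f_k$. If $k<k_0$, take $J_k=f_k$. Otherwise put $q_k=1-V_k(k\tau)$ and let $J_k$ be the normalization of

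$$\frac{\cos\theta}{q_k}\big(A(k\tau)\hat B_k-M(k\tau)\big)+\sqrt{1-\frac{\cos^2\theta}{q_k}}\;f_k. \tag{14}$$

**Replay.** After block $k$ has arrived, compute for each example in the last $\ell$ blocks

$$\omega_k^\mu=A_\mu\big(S^\mu\cdot\hat B_k-U_kW_{k-1}^\mu\big)-S^\mu\cdot M_\mu,\qquad W_k^\mu=A_\mu\,g_{V_k(\alpha_\mu)}(\sigma^\mu,\omega_k^\mu). \tag{15}$$

For all other $\mu$ keep $W_k^\mu=W_{k-1}^\mu$.

**Estimate.** Set

$$\hat B_{k+1}=\frac{U_{k+1}}N\sum_{\mu<(k+1)n}\Big[W_k^\mu S^\mu+r_{k_\mu}(\alpha_\mu)\hat B_{k_\mu}\Big]. \tag{16}$$

The terms from blocks that have left the window never change again, and are kept in one running sum. The student thus stores at most $wN$ examples. It uses $O(\ell N)$ arithmetic operations and scalar function evaluations per example, averaged over a block.

### B. Analysis of the scalar recursion

We show that, for large $\ell$ and then large $k_0$,

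$$\Delta_k:=\Lambda_k-\Lambda_{k-1}>0\quad(k\ge0),\qquad V_k(k\tau)\le V\quad(k\ge k_0). \tag{17}$$

Extend $R$ provisionally by $R(u)=R(1)$ for $u>1$. Since $R$ is nonincreasing, induction shows that $U_k$ decreases and that

$$\Delta_k\ge R(1)\int_{k\tau}^{(k+1)\tau}A(\alpha)^2d\alpha .$$

For $k<k_0$ the function $A$ decreases, so $1/V_k(k\tau)$ grows by at least $\tau R(1)$ per block. With $A_0=A(k_0\tau)$, this gives

$$1/U_{k_0}\ge k_0\tau R(1)A_0^2. \tag{18}$$

Let $a=\sin(\theta+v\tau)/\sin\theta>1$. Let $\bar A$ agree with $A$ on $[k_0\tau,\infty)$, and extend it to the real line by $\bar A(\alpha+\tau)=a\bar A(\alpha)$. Extend the blocks and the notation $k_\alpha$ to negative times, and put

$$\bar r_k(\alpha)=\bar A(\alpha)^2R\Big(V\frac{\bar A(\alpha)^2}{\bar A(k_\alpha\tau)^2}\Big),\qquad Q=\frac V{\bar A((k+1)\tau)^2}\int_{-\infty}^{(k+1)\tau}\bar r_k(\alpha)\,d\alpha .$$

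The number $Q$ depends on neither $k$ nor $k_0$. The argument of $R$ is at least $Va^{-2\ell}$, and $\ln a=\kappa\tau+O(\tau^2)$. Dominated convergence gives, as $\ell\to\infty$,

$$Q\to\int_0^\infty Ve^{-2\kappa s}R\big(Ve^{-2\kappa\min(s,w)}\big)\,ds=\frac{I_w(\theta)}\kappa>1 .$$

Fix any $\ell$ large enough that $Q\ge1$. The lower bound on the argument of $R$ also gives $\int_{-\infty}^{k_0\tau}\bar r_k\le C_0A_0^2$, with $C_0$ independent of $k$ and $k_0$. Choose $k_0$ so that $k_0\tau R(1)\ge\max(C_0,1/V)$.

Now (18) proves the second part of (17) at $k_0$. Suppose it holds from $k_0$ up to $k$. Monotonicity of $R$ gives $r_{k_\alpha}(\alpha)\ge\bar r_k(\alpha)$ for $\alpha\ge k_0\tau$, and hence

$$\frac1{U_{k+1}}\ge\frac1{U_{k_0}}+\int_{k_0\tau}^{(k+1)\tau}\bar r_k\ \ge\int_{-\infty}^{(k+1)\tau}\bar r_k\ \ge\frac{A((k+1)\tau)^2}V .$$

This completes the induction.

It follows that $q_k\ge\cos^2\theta$, so (14) is well defined. Moreover $V_k(\alpha)\le1$ for all $\alpha\le(k+1)\tau$: before time $k_0\tau$ we have $A\le1$, and afterwards $V_k(\alpha)\le a^2V\le1$. The extension of $R$ is therefore never used.

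### C. The macroscopic dynamics

It remains to prove that (13) describes the algorithm. We build an ideal process from exactly Gaussian variables and then compare it with the real one.

Fix a finite number of blocks, containing $T$ examples in all. Let $X$ be the $T\times N$ matrix of inputs. Its operator norm is $O_P(\sqrt N)$. Write $\approx$ for a difference of norm $o_P(1)$ in $\mathbb R^N$, or of norm $o_P(\sqrt N)$ in $\mathbb R^T$.

**The ideal process.** Orthonormalize $B^0,f_0,f_1,\dots$ to get $B^0,\tilde f_0,\tilde f_1,\dots$, with $\tilde f_k\approx f_k$. We shall extend this orthonormal system by vectors $\xi_0,\xi_1,\dots$. To each vector $\nu$ of the system we attach a standard Gaussian $\zeta(\nu)\in\mathbb R^T$. These will be independent of one another and of the label noise, and $\zeta$ is extended linearly. For $B^0$ and the $\tilde f_k$ take $\zeta(\nu)=X\nu$.

Given $\xi_j$ and $\zeta(\xi_j)$ for $j<k$, define

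$$\tilde B_k=U_k\Big(\Lambda_{k-1}B^0+\sum_{j<k}\sqrt{\Delta_j}\,\xi_j\Big). \tag{19}$$

Define $\tilde J_k$ and $\tilde M$ by the rules for $J_k$ and $M$, using $\tilde B_k$ and $\tilde f_k$. All these vectors have deterministic coordinates in the orthonormal system.

By (19), $B^0-\tilde B_k$ has squared norm $U_k$. It is orthogonal to $\tilde B_j$ for $j\le k$ and to all the $\tilde f_j$, hence also to $\tilde M(\alpha)$ for $\alpha\le(k+1)\tau$.

Suppose the ideal teacher $AB^0-\tilde M$ is a unit vector at time $k\tau$. For $k\ge k_0$, the vector $A\tilde B_k-\tilde M$ at that time then has squared norm $q_k$ and overlap $q_k$ with it. So, in both phases, $\tilde J_k$ makes exactly the angle $\vartheta_k$ with the ideal teacher. By (12) the latter remains a unit vector throughout block $k$. By induction this holds for every $k$.

Set

$$\tilde z^\mu=\zeta_\mu(A_\mu B^0-\tilde M_\mu),\qquad \tilde\omega_k^\mu=\zeta_\mu(A_\mu\tilde B_k-\tilde M_\mu).$$

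Define $\tilde W_k$ as in the replay step, from the fields $\tilde\omega_k^\mu$ and the labels $\epsilon^\mu\mathrm{sign}\,\tilde z^\mu$.

**Construction of $\xi_k$.** Let $u_0,\dots,u_k$ be the Gram–Schmidt vectors of $\tilde W_0,\dots,\tilde W_k$, completed arbitrarily in case of degeneracy. Let $\mathcal E$ be the span of the orthonormal system built so far. At this point $X$ has been revealed on $\mathcal E$, and $X^{\mathsf T}$ on $u_0,\dots,u_{k-1}$. Each direction was determined by what had been revealed before it. Hence the remaining block of $X$ is conditionally standard Gaussian.

Reveal $X^{\mathsf T}u_k$. Its component in $\mathcal E^\perp$ is standard Gaussian there. Write this component as $\beta_k\xi_k$ with $|\xi_k|=1$ and $\beta_k>0$, so that $\beta_k/\sqrt N\to1$ in probability.

Next reveal $X\xi_k$. Its component along $u_k$ is $\beta_k$. Its components along $u_j$, $j<k$, vanish because $X^{\mathsf T}u_j\in\mathcal E$. The rest is a fresh standard Gaussian in the orthogonal complement of $u_0,\dots,u_k$. Complete that Gaussian with independent standard components along $u_0,\dots,u_k$, and call the result $\zeta(\xi_k)$. It is independent of everything revealed earlier, and

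$$X\xi_k\approx\zeta(\xi_k)+\sqrt N\,u_k,\qquad X^{\mathsf T}u_k=\beta_k\xi_k+\sum_{\nu\text{ before }\xi_k}\big(\zeta(\nu)\cdot u_k\big)\,\nu. \tag{20}$$

**The ideal process obeys the updates.** The ideal variables of different examples are independent, with uniformly bounded moments of each order. Their empirical averages therefore concentrate. By the orthogonality above, $(\tilde z^\mu,\tilde\omega_k^\mu)$ has the law of $(z,\omega)$ in Section II B with variance $V_k(\alpha_\mu)$, and different rounds are nested as required in (6). Hence

$$N^{-1}\tilde W_k\cdot\tilde W_j\to\Lambda_j\qquad(j\le k).$$

The increments of $\tilde W$ are thus asymptotically orthogonal. Since $\Delta_k>0$, we get $\tilde W_k-\tilde W_{k-1}\approx\sqrt{N\Delta_k}\,u_k$. The first relation in (20) now gives

$$X\tilde B_k\approx\zeta(\tilde B_k)+U_k\tilde W_{k-1}. \tag{21}$$

On block $j$, the vector $\tilde M_\mu$ is a combination, with bounded coefficients, of $\tilde B_i$ and $\tilde f_i$ for $i\le j$. For those $i$ we have $\tilde W_{i-1}^\mu=0$. So (21) implies, as vectors indexed by $\mu$,

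$$S^\mu\cdot(A_\mu B^0-\tilde M_\mu)\approx\tilde z^\mu,\qquad A_\mu(S^\mu\cdot\tilde B_k-U_k\tilde W_{k-1}^\mu)-S^\mu\cdot\tilde M_\mu\approx\tilde\omega_k^\mu. \tag{22}$$

In the second relation of (20), the sum may be extended to all $\nu$ at a cost $O_P(1)$, since the later $\zeta(\nu)$ are independent of $u_k$. Multiplying by $\sqrt{\Delta_k/N}$ and summing over rounds,

$$\frac1NX^{\mathsf T}\tilde W_k\approx\sum_{j\le k}\sqrt{\Delta_j}\,\xi_j+\sum_\nu\frac{\zeta(\nu)\cdot\tilde W_k}N\,\nu .$$

By (5), $\mathbb E[\zeta_\mu(\nu)\tilde W_k^\mu]=r_{k_\mu}(\alpha_\mu)\;\nu\cdot(B^0-\tilde B_{k_\mu})$ for $\mu<(k+1)n$. Therefore

$$\frac{U_{k+1}}N\sum_{\mu<(k+1)n}\Big[\tilde W_k^\mu S^\mu+r_{k_\mu}(\alpha_\mu)\tilde B_{k_\mu}\Big]\approx U_{k+1}\Big(\Lambda_kB^0+\sum_{j\le k}\sqrt{\Delta_j}\,\xi_j\Big)=\tilde B_{k+1}. \tag{23}$$

**Comparison with the real process.** Assume that the real and ideal estimates, weights, offsets $M$ and teachers agree up to $\approx$ until the start of block $k$, and that only $o_P(N)$ earlier labels differ. This is true for $k=0$.

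Then $J_k\approx\tilde J_k$, so the real angle $\theta'=\theta^{kn}$ tends to $\vartheta_k$ in probability. Iterating (2) gives, with probability tending to one,

$$B^{kn+i}=\frac{\sin(\theta'+i\eta)B^{kn}-\sin(i\eta)J_k}{\sin\theta'},\qquad 0\le i\le n .$$

The coefficients converge uniformly to those of (12), so the two teachers stay close during the block. By the bound on $\|X\|$ and (22), the vector of real fields $S^\mu\cdot B^\mu$ is $\approx\tilde z$ on this block. Likewise $\omega_k\approx\tilde\omega_k$ on the window.

The $\tilde z^\mu$ are standard Gaussians, so only $o_P(N)$ labels differ. The functions $g_V$ involved are uniformly Lipschitz, and the $\tilde\omega_k^\mu$ have bounded fourth moments. It follows that $W_k\approx\tilde W_k$. Finally, (16) and (23) give $\hat B_{k+1}\approx\tilde B_{k+1}$, which closes the induction.

In particular, the angle in block $k$ runs from $\vartheta_k$ to $\vartheta_k+v\tau$, up to $o_P(1)$. Since $\pi/2+v\tau<\pi-\theta<\pi-\theta_*$, the student is admissible. Every $\theta\in(\theta_*,\pi/2)$ satisfies $I_w(\theta)>v\cot\theta$ for large $w$, and $\tau$ can be made arbitrarily small. Together with Theorem 1, this proves the main result.

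**Theorem 2.** *In the model of Section II A, let $0<\theta<\pi/2$ and $w>0$ satisfy $I_w(\theta)>v\cot\theta$. For every sufficiently large $\ell$ there is a $k_0$ for which the replay student is admissible and, for every fixed $\alpha>k_0w/\ell$,*

$$\max_{k_0n\le\mu\le\alpha N}e_G^\mu\le\frac{\theta+vw/\ell}\pi+o_P(1).$$

*Consequently,*

$$\inf_{\text{admissible students}}\ \limsup_{\alpha\to\infty}\ \limsup_{N\to\infty}\ \bar e_{\lfloor\alpha N\rfloor}=e_* .$$

### D. Asymptotic behavior: the value of old examples

In our notation the optimal modulation function of [8] is $\sigma\tan\theta\sin\theta\;g_V(\sigma,x\cos\theta)$, with $V=\sin^2\theta$. The learning equation given there for deterministic drift becomes

$$\frac{d\theta}{d\alpha}=v-I_0(\theta)\tan\theta,\qquad I_0(\theta)=\tfrac12VR(V).$$

Its stationary condition is $I_0(\theta)=v\cot\theta$, and $I_0$ is (11) at $w=0$. The family $I_w$ therefore joins the variational algorithm to the information limit.

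Since $R$ is nonincreasing and diverges at zero, $I_0<I$ on $(0,\pi/2]$. Hence $e_*$ is strictly below the variational stationary error for every $D>0$ and every $\chi<1$.

For small angles, $R(u)\sim c/\sqrt u$ gives

$$I_w(\theta)\sim c\,\theta\,\big(1-\tfrac12e^{-\kappa w}\big).$$

As $D\to0$, the ratio of the variational error to $e_*$ thus tends to $\sqrt2$ at every noise level. Table I lists the noiseless values, for which $c\approx0.72$, $I(\pi/2)=\ln2$ and $I_0(\pi/2)=1/\pi$.

**Table I.** Stationary error $e$ against the fleeing teacher, $\chi=0$.

| Student | $e$ as $D\to0$ | $\frac12-e$ as $D\to\infty$ |
|---|---|---|
| Variational [8] | $\frac1\pi(8D/c^2)^{1/4}\approx0.63\,D^{1/4}$ | $1/(\pi^2\sqrt{2D})$ |
| Admissible optimum | $\frac1\pi(2D/c^2)^{1/4}\approx0.45\,D^{1/4}$ | $\ln2/(\pi\sqrt{2D})$ |

## IV. Herding the teacher

### A. Tracking without labels

Near $\theta=\pi$ the flight is strongly contracting, because a teacher that runs away from $-Y$ runs towards $Y$. Suppose $\eta\le1/9$, and let the student keep a unit vector $Y$ as a marker. It has two moves.

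**Gather.** Show $J=-Y$ and leave $Y$ fixed. The angle $r$ between teacher and marker becomes $|r-\eta|$.

**Follow.** Show any $J$ at angle $2\sqrt\eta$ from $Y$, and replace $Y$ by $F_J(Y)$.

Suppose $r\le3\eta$ before a following move. Since $3\eta\le\sqrt\eta$, the arc from marker to teacher lies at angles between $\sqrt\eta$ and $3\sqrt\eta\le1$ from $J$. The error is then less than $\sqrt\eta$. On that arc $F_J$ stretches lengths by at most

$$\max\Big(1,\frac{\sin(\theta+\eta)}{\sin\theta}\Big)\le1+\eta\cot\theta\le1+\sqrt\eta .$$

The student first gathers for $\lceil\pi/\eta\rceil$ steps, after which $r\le\eta$. It then repeats a cycle of $\lfloor\eta^{-1/2}\rfloor$ following moves and two gathering moves. During the following moves,

$$r\le\eta(1+\sqrt\eta)^{1/\sqrt\eta}<3\eta,$$

and the two gathering moves restore $r\le\eta$. Gathering occupies a fraction at most $2\sqrt\eta$ of each cycle. Adding up the errors proves the next statement.

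**Theorem 3.** *Let $N\ge3$ and $\eta\le1/9$. There is a student that knows $\eta$, reads no examples, and satisfies, for every initial position of the teacher (2) and every $T$,*

$$\frac1T\sum_{\mu<T}e_G^\mu\le3\sqrt\eta+\frac{\lceil\pi/\eta\rceil}T .$$

*In particular, $\limsup_{N}\bar e_{\lfloor\alpha N\rfloor}\le\pi/(\alpha\sqrt{2D})$, which tends to zero as $\alpha\to\infty$.*

### B. A teacher that knows when to stop

Herding exploits the teacher's habit of running even from a student that is far worse than chance. Suppose instead that it turns by the angle $\eta\psi(\theta)$. Here $\psi:[0,\pi]\to[0,1]$ is a fixed $C^1$ function, equal to one on a neighborhood of $[0,\pi/2]$ and to zero on $[\pi-\theta_*,\pi]$.

For large $N$ the map $\theta\mapsto\theta+\eta\psi(\theta)$ is strictly increasing. The new $F_J$ is therefore injective on the whole sphere minus $J$. Its log-Jacobian is

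$$\ln(1+\eta\psi'(\theta))+(N-2)\int_\theta^{\theta+\eta\psi(\theta)}\cot u\,du\ \ge\ v\psi(\theta)t(\theta)-o(1)\ \ge\ v\,t(\theta)-o(1),$$

uniformly in $\theta$. The last inequality holds because $t\le0$ wherever $\psi<1$.

The bound (8) used only that the teacher's steps are at most $\eta$. The argument of Section II D thus applies with $\mathcal G$ the sure event. For small $\tau$, the replay student remains where $\psi=1$ with probability tending to one, so Section III also applies unchanged.

**Corollary.** *Against this modified teacher, with the other assumptions of Section II A, every student has $\bar e_T\ge e_*-o(1)$ as $N,T\to\infty$. The infimum in Theorem 2, now taken over all students, equals $e_*$.*

## V. Conclusions

For Gaussian inputs, a uniform initial teacher and known parameters, the following picture holds in the thermodynamic limit.

- **One equation fixes the optimum.** For admissible students, the best error is the one at which a label supplies as much information as the flight produces entropy. The $D^{1/4}$ law found for the best Hebbian rule is an information limit for this whole class.

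- **Old examples keep their value.** Moving backwards in time contracts the student's uncertainty, so it knows the past teacher better than the present one. Since $R$ grows as the variance falls, an example yields more when replayed than it did on arrival. For slow drift this quadruples the amplitude $D$ that can be tolerated at a given error.

- **Greedy flight is not the worst case.** The teacher that does the most harm at each step can be tracked with vanishing average error and no data. By Theorem 1, any fixed improvement on $e_*$ requires a nonvanishing probability of an error above $1-e_*$.

- **Extensions.** The replay student relies on the exact law of the flight, and we have not studied its behavior against other teachers. The optimum for error ceilings between $1-e_*$ and $1$ is not determined here. We also leave open whether $e_*$ can be approached when the long time limit is taken before $N\to\infty$.

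## References

[1] D. Helmbold and P. Long, Machine Learning 14, 27 (1994); P. Long, Machine Learning 37, 337 (1999).

[2] S. Hanneke, V. Kanade and L. Yang, *Learning with a drifting target concept*, arXiv:1505.05215.

[3] M. Ma, G. Cao, J. Diakonikolas and I. Diakonikolas, *Efficiently learning drifting halfspaces with Massart noise*, arXiv:2606.11149.

[4] M. Opper and D. Haussler, Phys. Rev. Lett. 66, 2677 (1991).

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, arXiv:1708.03395.

[6] O. Kinouchi and N. Caticha, J. Phys. A 25, 6243 (1992).

[7] M. Biehl and H. Schwarze, Europhys. Lett. 20, 733 (1992); J. Phys. A 26, 2651 (1993).

[8] R. Vicente, O. Kinouchi and N. Caticha, *Statistical mechanics of online learning of drifting concepts: a variational approach*, Machine Learning 32, 179 (1998).

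[9] S. Tatikonda and S. Mitter, IEEE Trans. Automat. Control 49, 1056 (2004); G. Nair and R. Evans, SIAM J. Control Optim. 43, 413 (2004).

[10] M. Li et al., *Sensing-limited control of noiseless linear systems under nonlinear observations*, arXiv:2601.12782; *How much sensing information is needed to control an unstable linear system?*, arXiv:2606.31396.

[11] S. Rangan, *Generalized approximate message passing for estimation with random linear mixing*, Proc. IEEE ISIT (2011).

[12] E. Bolthausen, Commun. Math. Phys. 325, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory 57, 764 (2011).

[13] A. Joseph and A. Barron, IEEE Trans. Inf. Theory 60, 919 (2014); C. Rush, A. Greig and R. Venkataramanan, IEEE Trans. Inf. Theory 63, 1476 (2017).

[14] A. Montanari, Eur. Trans. Telecommun. 19, 385 (2008).

[15] J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt, *Performative prediction*, Proc. ICML (2020).
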